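# Lower Bound Trade-offs for Submodular Flow Algorithms that Use a Jumping Edge Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow's cost-scaling algorithm for 0-1 submodular flow searches for augmenting paths with an oracle. The oracle is *built* for a given integral flow, and then *called* to list the jumping edges that leave a given vertex. We prove lower bounds for all algorithms that see the constraints only through this oracle. Consider problems with $n$ vertices, positive integral costs and a starting solution of cost at most $\mu\le n/5$. A deterministic algorithm needs either $\Omega(n)$ builds or $\Omega(n\sqrt\mu)$ calls. A randomized algorithm needs either $\Omega(\sqrt n/\mu^{3/4})$ builds or $\Omega(n\sqrt\mu)$ calls. However many calls are made, $\Omega(\mu)$ builds are necessary (for randomized algorithms, when $n$ is exponential in $\mu$). A variant of Gabow's algorithm solves these problems with $O(\mu\log\mu)$ builds and $O(n\sqrt\mu\log\mu)$ calls. The variant also lowers the exponent $2/3$ in Gabow's bound on calls to $1/2$, wherever his potential compression step applies. We give a family of problems where that step cannot succeed.

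## 1. Introduction

Gabow [Ga] gives a cost-scaling algorithm for arbitrary 0-1 submodular flow problems. Most of its work goes into an oracle for jumping edges, the edges along which the current flow admits an exchange. The oracle is rebuilt after each augmentation. It is called about once per vertex in each search.

Suppose feasibility of a solution can always be certified by a "witness" of $\mu$ edges, and a step called potential compression is available. On a graph of $n$ vertices, one scale of Gabow's algorithm then uses $O(\mu)$ builds and $O(n\mu^{2/3}+\mu\sqrt n)$ calls. The exponent $2/3$ comes from growth of the intermediate solutions. Three questions arise. How far can the exponent be lowered? Can the number of builds be lowered? Is compression available for every problem with small witnesses?

We state our results for *$\mu$-bounded* problems. These have positive integral costs and come with a solution of cost at most $\mu$. An example is any minimum-cardinality problem with a known solution of $\mu$ edges. An algorithm may compute without limit and may build the oracle for any integral flow, feasible or not. It has no other access to the constraints. For $\mu\le n/5$ we prove the following.

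(i) A deterministic algorithm with at most $n/40$ builds needs $\Omega(n\sqrt\mu)$ calls, even on graphs with at most $n$ edges (Theorem 3.1).

(ii) For some constant $\varepsilon>0$, a randomized algorithm with at most $\varepsilon\sqrt n/\mu^{3/4}$ builds needs $\Omega(n\sqrt\mu)$ calls (Theorem 4.2).

(iii) A randomized algorithm that keeps its intermediate solutions small needs $\Omega(n\sqrt\mu)$ calls, with any number of builds. Here "small" means that the largest absolute net flows tried at the vertices sum to at most $n/300$. The hard problems have witnesses of at most $\mu$ edges (Theorem 4.1).

(iv) A deterministic algorithm needs $\Omega(\mu)$ builds even if calls are free. So does a randomized algorithm when $n\ge2^{\mu+3}$ (Theorem 5.1).

(v) A deterministic algorithm achieves $O(\mu\log\mu)$ builds and $O(n\sqrt\mu\log\mu)$ calls (Theorem 6.1).

The algorithm of (v) meets the hypothesis of (i) when $n\ge C\mu\log\mu$, and that of (iii) when $n\ge C\mu\log^2\mu$, for a constant $C$. It meets the hypothesis of (ii) when $n\ge C\mu^{7/2}\log^2\mu$. In these ranges the bounds on calls are tight to within a factor $\log\mu$.

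In particular, consider any guarantee for $\mu$-bounded problems of the form "$\alpha(\mu)$ builds and $\sigma(\mu)n+\lambda(\mu)$ calls." Letting $n$ grow in (ii) and (iv) gives
$$\alpha(\mu)=\Omega(\mu),\qquad \sigma(\mu)=\Omega(\sqrt\mu),$$
even with randomization. One algorithm attains both to within a factor $\log\mu$.

The procedure behind (v) can also be used inside Gabow's algorithm with compression, for arbitrary nonnegative integral costs. It reduces the calls in a scale to $O(n\sqrt\mu+\mu\log\mu)$. On the other hand compression is not always possible. Section 4 of [Ga] notes that no problem was known on which it fails. We give problems with witnesses of at most $\mu$ edges where compression must leave total violation $\Omega(\mu^2)$, against a goal of $O(\mu)$.

The scope of the lower bounds should be kept in mind. Results (i)–(iii) are trade-offs, and do not bound the sum of builds and calls by $\Omega(n\sqrt\mu)$. Their proofs use the fact that the oracle of [Ga] lists edges in one direction only. Among (i)–(iv), only (iii) also bounds the witness size by $\mu$. None of them bounds the running time for an explicitly given problem such as minimum-cost dijoin.

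We know of no earlier lower bound for this oracle. Deterministic bounds of $\Omega(n\log n)$ queries are known for matroid intersection with an independence or dynamic rank oracle [BMNT], and for submodular minimization with an evaluation oracle [CGJS]. Minimizing over nontrivial sets takes $\Omega(n^2)$ deterministic evaluations [GPRW]. These do not carry over, since one build tests all constraints and one call returns a whole set of vertices. Conversely our bounds do not apply to cutting plane methods that evaluate the constraint function directly [LSW].

Several ingredients come from earlier work. Hidden sets that must be discovered in sequence are used to bound parallel rounds in [BS, CCK, CGJS], and hidden partitions are used in [KUW]. Our algorithm is a modification of the Augmenting Procedure of [Ga], which uses the topological numbers of [GX]. The essential change is to relax optimality on one side only, as [GaT] does for matching.

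Section 2 defines the model. Section 3 presents the hard problems and the deterministic bound on calls. Section 4 treats randomized algorithms and Section 5 treats builds. Section 6 gives the algorithm. Section 7 gives the example for compression.

We end the introduction with notation. For a vector $y$ and a set $S$, $y(S)$ is the sum of $y$ over $S$. The unit vector of a vertex $v$ is $\chi_v$, and $[h]=\{1,\dots,h\}$. For a set $J$ of directed edges, $\partial J(v)$ is the number of edges of $J$ entering $v$ minus the number leaving $v$. Sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty. A *crossing family* contains the union and intersection of any two of its members that cross.

## 2. Jumping edge oracles

This section states the flow problem and the rules that an algorithm must obey.

Let $G=(V,E)$ be a digraph with $n$ vertices and nonnegative integral costs $c$. Parallel edges are allowed. Let $\mathcal F$ be a crossing family on $V$, and let $f:\mathcal F\to\mathbf Z$ be submodular on crossing pairs. A *balance* is a vector $y\in\mathbf Z^V$ with $y(V)=0$. It is *feasible* if $y(S)\le f(S)$ for all $S\in\mathcal F$. A *solution* is a set $J\subseteq E$ with $\partial J$ feasible.

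We are given $G$, $c$ and a solution $J_0$, and must find a solution of minimum cost. The problem is *$\mu$-bounded* if all costs are positive and $c(J_0)\le\mu$. A *witness* for a solution $J$ is a set $W\subseteq E$ such that every $J'$ with $J'\cap W=J\cap W$ is a solution.

This is the problem of [Ga] with all edges reversed and with $J$ standing for the set of 0-edges. Balances correspond to the intermediate flows of [Ga], which carry vertex weights of total zero.

Fix a feasible balance $y$. A constraint is *tight* if it holds with equality. Let $P_y(u)$ be the intersection of $V$ and all tight sets of $\mathcal F$ that contain $u$. If $v\in P_y(u)$ then $uv$ is a *jumping edge*; we allow $v=u$. By integrality, $uv$ is a jumping edge exactly when $y+\chi_u-\chi_v$ is feasible.

An algorithm has two ways to learn about $\mathcal F$ and $f$.

*Build.* Name a balance $y$, and learn whether it is feasible.

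*Call.* Name a vertex $u$ and any feasible balance $y$ built earlier, and learn $P_y(u)$.

We require an algorithm to build $\partial J$ for its output $J$. This adds at most one build. The *reach* of a run is $\sum_v\max_y|y(v)|$, the maximum being over all balances built. A randomized algorithm must succeed on each problem with probability at least $1/2$. Its resource bounds hold for every run.

In all our examples the constraints are upper or lower bounds on $y(X)$, with $X$ ranging over a laminar family. A lower bound on $y(X)$ is an upper bound on $y(V-X)$. Complementing sets creates no crossing pair, so any such system is a legal problem. In these terms,

> $v\notin P_y(u)$ iff some tight upper-bounded set contains $u$ but not $v$, or some tight lower-bounded set contains $v$ but not $u$. $\qquad(1)$

## 3. Hidden chains

This section defines the problems used to bound the number of calls, and proves the deterministic bound. Each problem hides about $\sqrt\mu$ nested cuts. Locating the edges that enter one cut takes a sweep of the vertices, and the next cut stays slack until this is done.

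Here and in Section 4 assume $n\ge500$ and $2\le\mu\le n/5$. Let $h$ be the largest even integer with $2h+2\le n$. Let $L$ be the largest integer with $L(L+1)\le\mu$. Then
$$h\ge 2n/5,\qquad L=\Theta(\sqrt\mu),\qquad L(L+1)\le h/2 .$$

The graph has vertices $a_j,b_j$ for $0\le j\le h$. Any other vertices are isolated. There are $L$ *bypass* edges $a_0b_0$, each of cost $L+1$. For each *index* $j\in[h]$ there are edges $a_jb_j$ of cost 1.

Two things are hidden. The first is a sequence of disjoint *levels* $N_1,\dots,N_L\subseteq[h]$. The second is a collection of disjoint pairs of indices, called *traps*, that avoid all levels. Define
$$Y_i=\{b_0\}\cup\{a_j\mid j\in N_1\cup\dots\cup N_{i-1}\}\cup\{b_j\mid j\in N_1\cup\dots\cup N_i\}.$$
The constraints are
$$y(a_j)\le0\le y(b_j)\qquad\text{for } j\in[h],\tag{2a}$$
$$y(Y_i)\ge L+1-i\qquad\text{for } i\in[L],\tag{2b}$$
$$y(b_j)+y(b_{j'})\le1,\quad y(a_j)+y(a_{j'})\ge-1\qquad\text{for each trap }\{j,j'\}.\tag{2c}$$
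The sets involved form a laminar family.

We use two versions. In a *sparse chain* each index has one edge and $|N_i|=L+1-i$. In a *bundled chain* each index has $L$ parallel edges and $|N_i|=1$. In both, $J_0$ is the set of bypass edges.

**Lemma 3.1.** Either version is $\mu$-bounded, and every optimum solution contains an edge of every level. If there are no traps then every solution has a witness of at most $\mu$ edges.

**Proof.** Every $\partial J$ satisfies (2a). No edge leaves $Y_i$, and the edges entering it are the bypass edges and the edges of level $i$. So $J_0$ is a solution, of cost $L(L+1)$.

Level $i$ has at least $L+1-i$ edges, and none belongs to a trap. Hence the cheapest solution with $\beta$ bypass edges costs
$$(L+1)\beta+\sum_{i=1}^L\max\{L+1-i-\beta,\,0\}.$$
This is minimum only at $\beta=0$, and then every level must be used.

Without traps any superset of a solution is a solution. So a minimal solution contained in $J$ is a witness for $J$. It has at most $L+L(L+1)/2\le\mu$ edges. ∎

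The *support* of a balance $y$ is the set of indices $j\in[h]$ with $y(a_j)\ne0$ or $y(b_j)\ne0$. Write $s_i=y(Y_i)-(L+1-i)$ for the slack in (2b). Then
$$s_{i+1}-s_i=1+\sum_{j\in N_i}y(a_j)+\sum_{j\in N_{i+1}}y(b_j).\tag{3}$$
For $0\le k<L$, say $y$ is *quiet beyond $k$* if $y(b_j)=0$ for all $j\in N_{k+1}$ and $s_l>s_{k+1}$ for all $l>k+1$. By (3) this holds whenever the support of $y$ misses all levels after the $k$th. By convention $N_{L+1}=\emptyset$ and every balance is quiet beyond $L$.

**Lemma 3.2.** Let $y$ be quiet beyond $k$. Feasibility of $y$ can be decided from $N_1,\dots,N_k$ and the traps that meet the support of $y$. If $y$ is feasible, the same data determine $P_y(u)$ for any $u\notin\{b_j\mid j\in N_{k+1}\}$.

**Proof.** A trap that misses the support has slack 1 in both its constraints, so it plays no role. This settles the case $k=L$.

Let $k<L$. The data determine $s_1,\dots,s_{k+1}$. If $s_{k+1}<0$ then $y$ is infeasible. Otherwise every later $Y_l$ has positive slack. So feasibility is determined, and the only tight set that may not be fully known is $Y_{k+1}$.

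The unknown members of $Y_{k+1}$ are the vertices $b_j$ with $j\in N_{k+1}$. None of them is $u$, so we know whether $u\in Y_{k+1}$. Each of them has $y(b_j)=0$. So by (1) and (2a) it is excluded from $P_y(u)$ whether or not it belongs to $Y_{k+1}$. ∎

We now describe an adversary for sparse chains. It has fixed levels $N_1,\dots,N_k$, where initially $k=0$, and some traps. An index is *fresh* if it is in none of these. A balance that violates (2a) is simply reported infeasible. Other requests are handled as follows.

*Build Step.* If two fresh indices have $y(b_j)\ne0$, or two have $y(a_j)\ne0$, make them a trap and report that $y$ is infeasible. Otherwise the support has at most two fresh indices. Put each in a trap with a further fresh index, and answer by Lemma 3.2.

*Call Step.* If $u=b_j$ with $j$ fresh, mark $j$. Answer by Lemma 3.2. If $k<L$ and $\lfloor h/4\rfloor$ calls have been answered with the present value of $k$, choose $N_{k+1}$ from the fresh unmarked indices, increase $k$ and erase all marks.

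**Theorem 3.1.** Let $n\ge500$ and $2\le\mu\le n/5$. For any deterministic algorithm for $\mu$-bounded problems, there is a problem with $n$ vertices and at most $n$ edges on which it makes more than $n/40$ builds or $\Omega(n\sqrt\mu)$ calls.

**Proof.** Run the algorithm against the adversary until it halts or attempts to exceed $n/40$ builds. Then choose the remaining levels from the fresh unmarked indices.

There are always enough indices. Traps use at most $4n/40\le h/4$ of them, levels use at most $h/4$, and at most $h/4$ are marked.

All answers are correct for the resulting sparse chain. A balance rejected by a new trap violates (2c). For any other balance handled by the Build Step, the support contains no fresh index after that step. So the support misses all levels and traps chosen later, and the balance is quiet beyond the current and all future values of $k$. The marks ensure the hypothesis on $u$ in Lemma 3.2.

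Suppose the algorithm halts after fewer than $L\lfloor h/4\rfloor$ calls. Then $k<L$. The balance of the output was built, so it is infeasible or its support misses $N_L$. By Lemma 3.1 the output is not an optimum solution. Finally, a sparse chain has $h+L\le n$ edges. ∎

## 4. Randomized algorithms

This section proves two bounds on calls for randomized algorithms. Both use bundled chains with $N_t=\{\pi_t\}$, where $\pi_1,\dots,\pi_L$ is a uniformly random sequence of distinct indices.

There is a new difficulty. An algorithm can put flow on a constant fraction of the indices, and so disturb many levels it has not yet found. A large flow on one such index can make a distant cut tight. Section 4.1 analyzes a game that bounds the gain from such probes. Section 4.2 reduces both theorems to the game.

### 4.1. The frontier game

The game has a counter $D(j)$ for each index, initially 0. A position $i\in\{0,\dots,L\}$ is *clear* if
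$$D(\pi_{i+1})+\dots+D(\pi_l)<l-i\qquad\text{for all } l \text{ with } i<l\le L.\tag{4}$$
Position $L$ is always clear. The game also has a *frontier* $k$, initially 0. The player has two moves.

*Raise $j$.* Add 1 to $D(j)$. The frontier goes to the first clear position $\ge k$.

*Test $j$.* If $k=L$ nothing happens. Otherwise suppose $j=\pi_{k+1}$, or at least $h/8$ tests, including this one, have been made at the present frontier. Then the frontier goes to the first clear position $\ge k+1$.

After each move the player is told $k$ and $\pi_1,\dots,\pi_k$. The frontier is always clear. The player *wins* if it reaches $L$. By fixing coins we may assume the player is deterministic.

**Lemma 4.1.** Condition on any history with at most $h/100$ raises and with frontier $k$. For every $t>k$ and every index $j$, the probability that $\pi_t=j$ is at most $4/h$.

**Proof.** Let $T$ be the set of indices tested at the present frontier, so $|T|<h/8$. We claim that a continuation $\pi_{k+1},\dots,\pi_L$ of the known prefix is consistent with the history exactly when
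$$k\text{ is clear}\quad\text{and}\quad\pi_{k+1}\notin T.\tag{5}$$

Necessity is plain. For sufficiency, note that counters never decrease, so (5) implies that $k$ was clear at all earlier times. When $k$ is clear, a position $i\le k$ is clear iff (4) holds for $l\le k$, and this depends only on the prefix. The outcome of a test at an earlier frontier also depends only on the prefix. The tests at frontier $k$ all fail, by (5). So by induction on the moves, the continuation produces the given history.

Thus the conditional distribution is that of a uniform continuation conditioned on (5). For a uniform continuation the values $D(\pi_{k+1}),\dots,D(\pi_L)$ are nonnegative and exchangeable. Since $h-k\ge h/2$, their mean is at most $1/50$. The running averages of an exchangeable sequence form a reverse martingale. So by Doob's maximal inequality [D, Ch. 4], some running average is $\ge1$ with probability at most $1/50$. This is the event that $k$ is not clear.

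Also $\pi_{k+1}\in T$ with probability at most $1/4$. Hence (5) has probability at least $1/2$. The conditional probability that $\pi_t=j$ is therefore at most $2/(h-k)\le4/h$. ∎

**Lemma 4.2.** A player who makes at most $h/100$ raises and $hL/100$ tests wins with probability at most $0.16$.

**Proof.** Split the motion of the frontier into two kinds. A *step* from $k$ to $k+1$ is caused by a test. A *skip* goes from a position $i$ to the first clear position $i'\ge i$.

By Lemma 4.1 a test finds $\pi_{k+1}$ with probability at most $4/h$. Any other step uses up $h/8$ tests. So the expected number of steps is at most $(12/h)(hL/100)=0.12L$.

We claim that a skip satisfies
$$i'-i\le D(\pi_{i+1})+\dots+D(\pi_{i'}).$$
If $i<i'$ then (4) fails at $i$ for some $l$. If $l>i'$, subtracting inequality (4) for the clear position $i'$ shows that it also fails for $l=i'$. So we may take $l\le i'$. Repeat the argument from position $l$ and add the resulting inequalities. This proves the claim.

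Different skips cover disjoint positions. So their total length is at most the number of raises applied to some $\pi_t$ while $t$ was beyond the frontier. By Lemma 4.1 each raise is of this kind with probability at most $4L/h$. The expected total length is thus at most $0.04L$.

The final frontier has expectation at most $0.16L$. Markov's inequality completes the proof. ∎

### 4.2. Simulating the oracle

In both reductions the player runs the algorithm and supplies its answers. Balances that violate (2a) are reported infeasible at once. The player arranges that every other balance is either known to be infeasible or quiet beyond the frontier.

Before answering a call at $u=b_j$ with $j\in[h]$, the player tests $j$ repeatedly until a test leaves the frontier in place. Then $j\notin N_{k+1}$, and Lemma 3.2 gives the answer. The frontier moves at most $L$ times. Since $h\ge200$, an algorithm with at most $hL/200$ calls causes at most $hL/100$ tests.

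**Theorem 4.1.** Let $n\ge500$ and $2\le\mu\le n/5$. There is a family of $\mu$-bounded problems on $n$ vertices, in which every solution has a witness of at most $\mu$ edges, such that any randomized algorithm for the family with reach at most $n/300$ makes $\Omega(n\sqrt\mu)$ calls.

**Proof.** Take bundled chains with no traps. When $y$ is built, the player raises counters until $D(j)\ge|y(a_j)|+|y(b_j)|$ for every index $j$. The total number of raises is at most the reach, which is at most $h/100$.

Consider any built balance $y$ satisfying (2a), at any later time with $k<L$. Since $k$ is clear, $D(\pi_{k+1})=0$, and so $y(b_{\pi_{k+1}})=0$. For $k<l<L$, (3) and (4) give
$$s_{l+1}-s_{k+1}\ \ge\ (l-k)-\sum_{t=k+1}^{l}D(\pi_t)\ >\ 0 .$$
So $y$ is quiet beyond $k$, and the player can answer every request.

If the output is optimum then Lemma 3.1 gives $D(\pi_t)\ge1$ for all $t$. Then only position $L$ is clear, and the player has won. By Lemma 4.2 an algorithm with at most $hL/200$ calls succeeds with probability at most $0.16$ on the random chain. ∎

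The restriction on reach cannot be dropped for this family. Suppose $\pi_1,\dots,\pi_k$ are known. Put $y(b_0)=L-1$, $y(b_j)=1$ for all $j\in[h]$, and $y(a_{\pi_t})=-2$ for $t\le k$. Let $y(a_0)$ make the total zero, and let all other entries be zero. Then $P_y(a_0)=V-Y_{k+1}$, which reveals $\pi_{k+1}$. So reach $O(n)$ permits $O(\sqrt\mu)$ calls. On these problems, keeping the intermediate solutions small costs a factor $\Omega(n)$ in calls.

Traps make such dense balances hard to find. This lets us replace the restriction on reach by one on builds.

**Theorem 4.2.** There is a constant $\varepsilon>0$ with the following property. For $n\ge500$ and $2\le\mu\le n/5$, any randomized algorithm for $\mu$-bounded problems on $n$ vertices that makes at most $\varepsilon\sqrt n/\mu^{3/4}$ builds makes $\Omega(n\sqrt\mu)$ calls.

**Proof.** Choose a uniformly random perfect matching of $[h]$, independent of $\pi$. The traps are the matched pairs that contain no $\pi_t$. Assume the algorithm makes at most $10^{-4}\sqrt h/L^{3/2}$ builds and $hL/200$ calls.

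The player draws the matching privately, one pair at a time. An index is *exposed* once its partner has been drawn.

Suppose $y$ is built and satisfies (2a). Let $X$ be the set of unexposed indices with $y(b_j)\neq0$. Repeatedly take an index of $X$, draw its partner, and delete both from $X$. Call this a *collision* if the partner was in $X$. Stop when $X$ is empty or $L+1$ collisions have occurred. Do the same for the unexposed indices with $y(a_j)\ne0$. Then raise the counter of each newly exposed index to $L$.

Since the frontier is clear, no $\pi_t$ with $t>k$ is exposed. So the player knows which exposed pairs are traps. If either process had $L+1$ collisions then one of those pairs is a trap, and $y$ violates (2c). Otherwise the whole support of $y$ is exposed. Then $y$ is quiet beyond the frontier from now on, and Lemma 3.2 applies. An optimum output is feasible and has every $\pi_t$ in its support, so it makes the player win.

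It remains to count raises. While $|X|\ge\sqrt{hL}+1$, a draw is a collision with probability at least $\sqrt{L/h}$. The expected number of such draws is at most $(L+1)\sqrt{h/L}\le2\sqrt{hL}$. At most $2\sqrt{hL}$ further draws empty $X$. There are two processes and each draw exposes two indices, so a build exposes at most $16\sqrt{hL}$ indices in expectation.

The expected total number of raises is therefore at most $16\cdot10^{-4}h$. It exceeds $h/100$ with probability at most $0.16$. Let the player resign rather than exceed that limit. Lemma 4.2 now shows that the algorithm succeeds with probability at most $0.32$. ∎

## 5. The number of builds

This section shows that $\Omega(\mu)$ builds are needed even when calls are free. The only obstacle is a hidden partition.

Let $t=\lfloor\mu/2\rfloor\ge1$ and $h=n-2$. The vertices are $a,b_0,b_1,\dots,b_h$. There are $t$ edges $ab_0$ of cost 2, which form $J_0$. For each $j\in[h]$ there is one edge $ab_j$ of cost 1. The vertices $b_1,\dots,b_h$ are secretly partitioned into *classes*. The constraints are
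$$y(a)\le-t,\qquad y(b_j)\ge0\ \text{ for } j\in[h],\qquad y(W)\le1\ \text{ for each class }W .$$

The problem is $\mu$-bounded. If there are at least $t$ classes, an optimum solution consists of $t$ edges leading to different classes. A balance that violates one of the first two constraints reveals nothing, so we ignore such builds. A class on which $y$ vanishes has slack 1, so it affects no answer concerning $y$.

**Theorem 5.1.** Consider $\mu$-bounded problems on $n$ vertices, with no limit on calls. A deterministic algorithm needs $\lfloor\mu/2\rfloor$ builds if $n\ge\mu+2$. A randomized algorithm needs $\Omega(\mu)$ builds if $n\ge2^{\mu+3}$.

**Proof.** First consider a deterministic algorithm with fewer than $t$ builds. If a built balance is positive on two unclassified vertices, the adversary makes them a class and reports infeasibility. If it is positive on exactly one, the adversary pairs that vertex with another unclassified vertex and answers truthfully. This is possible since $h\ge2t$. At the end the unclassified vertices become singleton classes, giving at least $t$ classes in all. A feasible output meets only classes created during builds. There are fewer than $t$ of these, so the output is not optimum.

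For the randomized bound, give each $b_j$, $j\in[h]$, color $i\ge1$ with probability $2^{-i}$, independently. The classes are the nonempty color classes. Since $h\ge4^{t+1}$, one of the colors $1,\dots,t$ is missing with probability at most $t\exp(-2^{t+2})\le e^{-8}$.

We disclose whole color classes as the run proceeds. When $y$ is built, let $i$ be the smallest undisclosed color. Go through the vertices $b_j$ of undisclosed color that have $y(b_j)>0$, reading their colors one at a time. Stop when two have color $i$ or none remain. Then disclose the class of every color read.

If two had color $i$ then $y$ is infeasible. Otherwise $y$ vanishes on all undisclosed classes. In both cases the disclosed classes determine all answers concerning $y$.

Given the disclosures before a build, the remaining vertices have independent colors, distributed as before but restricted to the undisclosed colors. So each vertex read has color $i$ with probability at least $2^{-i}/2^{1-i}=1/2$. Hence a build discloses at most 4 colors in expectation.

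If there are $t$ or more classes, building an optimum output leaves at least $t$ colors disclosed. So an algorithm with $\alpha$ builds succeeds with probability at most $4\alpha/t+e^{-8}$. This forces $\alpha\ge t/9$. ∎

## 6. A matching algorithm

This section shows that the exponent $1/2$ is achievable. Section 6.1 gives a procedure for one scale and Section 6.2 analyzes it.

We use the following theorem [F82, Fu]. If a feasible balance exists, there is a submodular function $\bar f:2^V\to\mathbf Z\cup\{\infty\}$ with $\bar f(\emptyset)=\bar f(V)=0$, such that a balance is feasible iff $y(S)\le\bar f(S)$ for all $S\subseteq V$. For feasible $y$, the sets with $y(S)=\bar f(S)$ are closed under union and intersection, and $P_y(u)$ is the smallest one containing $u$. So they are precisely the sets that no jumping edge leaves.

A *potential* $p\in\mathbf Z^V$ is *valid* for $y$ if $p(u)\le p(v)$ for every jumping edge $uv$. In that case every upper level set $S$ of $p$ has $y(S)=\bar f(S)$. Hence $y$ maximizes $p\cdot y$ over all feasible balances.

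The *reduced cost* of an edge $e=uv$ is $r(e)=c(e)+p(v)-p(u)$. Its *violation* with respect to $J$ is $\max\{r(e),0\}$ if $e\in J$, and $\max\{-r(e),0\}$ otherwise. A solution $J$ with a potential valid for $\partial J$ is *1-optimum*, in the sense of [Ga], if no violation exceeds 1. We maintain a stronger, one-sided condition:
$$r(e)\le0\ \text{ for }e\in J,\qquad r(e)\ge-1\ \text{ for }e\notin J.\tag{6}$$

### 6.1. The Scale Procedure

We first give a standard criterion for making several exchanges at once.

**Lemma 6.1.** Let $y$ be feasible. Let $\kappa$ map $V$ to a totally ordered set, with $\kappa(u)\le\kappa(v)$ for every jumping edge $uv$. Let $u_iv_i$ be jumping edges with $\kappa(u_i)=\kappa(v_i)$, these values being distinct for distinct $i$. Then $y'=y+\sum_i(\chi_{u_i}-\chi_{v_i})$ is feasible, and $\kappa(u)\le\kappa(v)$ for every jumping edge $uv$ of $y'$.

**Proof.** Let $\emptyset=U_0\subset U_1\subset\dots$ be the upper level sets of $\kappa$. No jumping edge of $y$ leaves $U_j$, so $y'(U_j)=y(U_j)=\bar f(U_j)$. Thus the second assertion follows from the first.

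Take $S$ with $\bar f(S)<\infty$ and put $S_j=U_{j-1}\cup(S\cap U_j)$. At most one exchange has exactly one end in $S_j$. Each exchange is feasible by itself, so $y'(S_j)\le\bar f(S_j)$. By submodularity,
$$y'(S)=\sum_j\big(y'(S_j)-y'(U_{j-1})\big)\le\sum_j\big(\bar f(S_j)-\bar f(U_{j-1})\big)\le\sum_j\big(\bar f(S\cap U_j)-\bar f(S\cap U_{j-1})\big)=\bar f(S).\qquad∎$$

The *Scale Procedure* is given a solution $J_-$ and a potential $p_0$ valid for $\partial J_-$. It maintains an edge set $J$, a feasible balance $y$, a potential $p$ and integers $\tau(v)$. Initially $p=p_0$, $y=\partial J_-$, $J=\{e\mid r(e)<0\}$ and $\tau=0$.

The *excess* is the vector $\partial J-y$. A *source* is a vertex of positive excess and a *sink* is a vertex of negative excess.

An edge $e=uv\notin J$ gives a *residual edge* $uv$ with slack $r(e)+1$. An edge $e=uv\in J$ gives a residual edge $vu$ with slack $-r(e)$. A residual edge is *eligible* if its slack is 0. Raising the potential of its tail decreases the slack, and raising that of its head increases it.

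There are three invariants.

(A) All slacks are nonnegative, i.e., (6) holds.

(B) The balance $y$ is feasible. Every jumping edge $uv$ has $\kappa(u)\le\kappa(v)$, where $\kappa=(p,-\tau)$ is ordered lexicographically.

(C) Every eligible edge $uv$ has $\tau(u)>\tau(v)$.

They hold initially, when no edge is eligible.

The procedure performs *searches* until no source remains. A search begins by declaring all vertices live. While there is a live source, it places one on an empty stack and goes to the Look Step.

*Look Step.* Let $u$ be the top of the stack and $Q=\{v\in P_y(u)\mid p(v)=p(u)\}$. An *exit* is a vertex of $Q$ that is a sink or the tail of an eligible edge. If there is no exit, go to the Lift Step. Otherwise assign to $u$ an exit $v$ with largest $\tau(v)$, and set $\tau(w)\leftarrow\min\{\tau(w),\tau(v)\}$ for all $w\in Q$. If $v$ is a sink, go to the Augment Step. If not, choose an eligible edge $vu'$, push $u'$ and repeat this step.

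*Lift Step.* Add 1 to $p$ on $Q$. Give all vertices of $Q$ one new value of $\tau$, larger than any used before, and declare them dead. Pop $u$. If the stack is nonempty, go to the Look Step.

*Augment Step.* Let the stack be $u_0,\dots,u_l$, with assigned exits $v_0,\dots,v_l$. Add $\sum_i(\chi_{u_i}-\chi_{v_i})$ to $y$ and build the new balance. For each chosen residual edge $v_iu_{i+1}$, move the corresponding edge into or out of $J$. Empty the stack.

The answer to a call is stored until $y$ changes.

**Lemma 6.2.** The steps preserve (A)–(C). A vertex dies at most once in a search, and a sink never dies. An Augment Step cancels one unit of excess at a source against one unit at a sink, and changes no other excess.

**Proof.** By (B), $\tau\le\tau(u)$ on $Q$. The jumping edges are transitive, so a jumping edge that leaves $Q$ ends at a vertex of larger potential.

Consider a Look Step. A vertex whose $\tau$ decreases is not an exit, so no eligible edge leaves it. This preserves (C). The change in $\tau$ is a monotone map on $Q$ and never an increase, so (B) is preserved. Afterwards $\kappa(u)=\kappa(v)$.

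Consider a Lift Step. Residual edges with tail in $Q$ had slack at least 1, so (A) is preserved. The only ones that can become eligible leave $Q$, and they satisfy (C) by the choice of $\tau$. Residual edges entering $Q$ are now ineligible. A jumping edge entering $Q$ now has strictly increasing potential. One inside $Q$ has equal $\kappa$ at its ends. One leaving $Q$ has nondecreasing potential and decreasing $\tau$. So (B) and (C) hold. Also $Q$ contains no sink.

Consider an Augment Step. The values $\tau(u_i)$ strictly decrease from the bottom of the stack to the top. A Look or Lift Step alters only vertices whose $\tau$ is at most that of the top vertex. Hence $\kappa(u_i)=\kappa(v_i)$ still holds for each $i$, these values are distinct, and the chosen residual edges are still eligible. Lemma 6.1 gives (B). Each chosen residual edge is replaced by its reverse, which has slack 1, so (A) and (C) hold. The vector $\partial J$ changes by $\sum_{i<l}(\chi_{u_{i+1}}-\chi_{v_i})$, so the excess changes by $\chi_{v_l}-\chi_{u_0}$.

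Finally, dead vertices have larger $\tau$ than live ones. The stack starts from a live vertex. So by (B) and (C), all vertices on the stack or in a set $Q$ are live. ∎

Each push is followed by a death or an augmentation. So every search terminates.

### 6.2. Analysis

Let $g\ge2$ be an upper bound on $|J_-|$ plus the total violation of $J_-$ and $p_0$.

**Lemma 6.3.** The Scale Procedure returns a solution $J$ with a valid potential satisfying (6). Every solution $J'$ has $c(J)\le c(J')+|J'|$. The procedure makes $O(g)$ builds and $O(n\sqrt g+g\log g)$ calls. The stacks in the Augment Steps have total size $O(g\log g)$.

**Proof.** Each edge of the initial set $J$ outside $J_-$ is violated. So initially $|J|\le g$, and the total excess of the sources is at most $g$. Thus there are at most $g$ augmentations and $g+1$ builds.

Define
$$\Phi(J,y,p)=c(J)+p\cdot(\partial J-y)=r(J)-p\cdot y,$$
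and let $\Phi_0$ be its initial value. The initial $J$ and $y$ minimize $\Phi(\cdot,\cdot,p_0)$ over all edge sets and feasible balances. Moreover $c(J_-)-\Phi_0$ equals the total violation of $J_-$.

Let $J'$ be any solution. By (6), $r(J)\le r(J')+|J'|$. By (B), $p\cdot y\ge p\cdot\partial J'$. So at all times
$$\Phi(J,y,p)\le c(J')+|J'|.\tag{7}$$
The size of the current set $J$ does not appear in (7). This is the gain from the one-sided condition. Taking $J'=J_-$ gives $\Phi\le\Phi_0+g$.

Let $x_\Delta$ be the total excess of the sources after $\Delta$ searches. A remaining source has died once in each search, and a remaining sink has never died. So at that time
$$\Phi(J,y,p)=\Phi(J,y,p_0)+\Delta x_\Delta\ge\Phi_0+\Delta x_\Delta .$$
Therefore
$$x_\Delta\le g/\Delta.\tag{8}$$
In particular the procedure halts. Then $y=\partial J$ and $\Phi=c(J)$, so (7) gives the bound on cost.

Next we count changes to $J$. The Lift Steps of search $\Delta$ increase $\Phi$ by exactly $x_\Delta$, since a dead source keeps its excess until the search ends. An Augment Step leaves $p\cdot y$ unchanged. It inserts edges with $r=-1$ and deletes edges with $r=0$, so it decreases $\Phi$ by the number of insertions. The final value of $\Phi$ is at least $\Phi_0$. Hence the number of insertions is at most $\sum_{\Delta\le g}g/\Delta=O(g\log g)$. The deletions exceed the insertions by at most $g$. This bounds the total size of the stacks.

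By (8), only $O(\sqrt g)$ searches contain an augmentation. In such a search each call is charged to a push, and hence to a death or to an entry of an augmenting stack. A maximal run of searches without an augmentation makes at most $n$ calls, since $y$ does not change. There are $O(\sqrt g)$ such runs. The bound on calls follows. ∎

**Theorem 6.1.** For $\mu\ge2$, a $\mu$-bounded problem can be solved deterministically with $O(\mu\log\mu)$ builds, $O((n\sqrt\mu+\mu\log\mu)\log\mu)$ calls and reach $O(\mu\log^2\mu)$.

**Proof.** We use the costs $Kc$ for increasing integers $K$. Start with $K=0$, $p=0$ and $J=J_0$, which satisfy (6). In each scale set $K\leftarrow2K+2$ and $p\leftarrow2p$, and run the Scale Procedure with $J_-=J$.

The update changes $r(e)$ to $2r(e)+2c(e)$. Since $c(e)\ge1$, condition (6) shows that no edge outside $J$ is violated. An edge of $J$ has violation at most $2c(e)$. So we may take $g=\max\{3c(J),2\}$.

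Let $J^*$ be optimum. After a scale, Lemma 6.3 gives $Kc(J)\le Kc(J^*)+|J^*|$, and so $c(J)\le c(J^*)+\mu/K$. Thus $g=O(\mu)$ in every scale. Also $J$ is optimum once $K>\mu$, which takes $O(\log\mu)$ scales. The reach is at most $2|J_0|$ plus twice the total size of the augmenting stacks. ∎

**Corollary 6.1.** Consider a problem with arbitrary nonnegative integral costs and witnesses of at most $\mu$ edges, for which the potential compression of [Ga] achieves its goal. The voiding in each scale of that algorithm can be done with $O(\mu)$ builds and $O(n\sqrt\mu+\mu\log\mu)$ calls.

**Proof.** After compression, and also initially, the solution lies in its witness, no other edge is violated, and the total violation is $O(\mu)$. Passing to the next scale changes $r(e)$ to $2r(e)$ or $2r(e)+1$. These properties persist, so $g=O(\mu)$. The output of the Scale Procedure satisfies (6). So it is 1-optimum, as compression requires. ∎

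## 7. A problem that cannot be compressed

This section shows that small witnesses do not guarantee the hypothesis of Corollary 6.1. Compression starts from a 1-optimum solution with a witness of at most $\mu$ edges. It may change the potential and drop nonwitness edges from the solution. Its goal includes a valid potential with total violation $O(\mu)$.

Fix $t\ge2$. The vertices are $w_0,\dots,w_t$ and $z$. There are $t$ *direct* edges $w_0z$, each of cost $t$. For each $i\in[t]$ there is a *bundle* of $t$ edges $w_{i-1}w_i$ of cost 0. Put $X_i=\{w_i,\dots,w_t,z\}$. The constraints are
$$y(z)\ge t-1,\qquad y(X_i)\ge t\ \text{ for } i\in[t].$$

**Theorem 7.1.** In this problem every solution has a witness of at most $\mu=2t-1$ edges. The set $J$ of direct edges is a 1-optimum solution for some potential, and lies in each of its witnesses. Every potential valid for $\partial J$ gives total violation at least $t^2>\mu^2/4$.

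**Proof.** An edge set is a solution exactly when it contains all direct edges, or $t-1$ of them and an edge of each bundle. This gives the bound on witnesses. Deleting an edge from $J$ destroys feasibility, so every witness for $J$ contains $J$.

The tight sets for $\partial J$ are the $X_i$. By (1), a potential is valid exactly when
$$p(w_0)\ge p(w_1)\ge\dots\ge p(w_t)=p(z).$$
The choice $p(w_i)=t-i$, $p(z)=0$ gives reduced cost $-1$ on bundle edges and 0 on direct edges. So $J$ is 1-optimum.

Now take any valid potential and put $d=p(w_0)-p(z)\ge0$. The bundles have total violation $td$. The direct edges have total violation $t\max\{t-d,0\}$. The sum is at least $t^2$. ∎

The example has $t^2+t$ edges. So on it compression cannot improve, beyond a constant factor, on the trivial bound of one unit of violation per edge. We leave open whether $O(n\sqrt\mu+\mu\log\mu)$ calls per scale can be achieved by other means, for arbitrary costs and every problem with witnesses of $\mu$ edges.
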